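# The Exact Worst-Case Efficiency of Scheduling Energy Harvesting Sensors with Unobserved Infinite Batteries on Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) serves $m$ data-backlogged energy harvesting nodes over $k$ orthogonal channels for $N$ time slots. Batteries are infinite and lossless, harvests are arbitrary, and the FC observes only the outcomes of its own transmission attempts. We determine what fraction of the offline optimal throughput the FC can guarantee in a large network. The answer is

$$\eta^*=\min_{0<n<1}\Big[n+\frac{(1-n)^2}{n}\ln\frac1{1-n}\Big]\approx0.8438 .$$

For every fixed bound on $m/k$ and all sufficiently large $k$ and $N$, a randomized policy attains this fraction on every harvest sequence, up to an additive $\varepsilon kN$ packets. No policy can guarantee more when $k$ and $m/k$ are large and $N\ge m$, even if it is told which batteries are empty. In the same regime, with $N$ much larger than $m$, every deterministic policy and the randomized policy UROP can be held to about $3/4$. The optimal policy is a benchmark: it is not of low complexity, and it needs very large $k$ and $N$.

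## I. Introduction

An energy harvesting (EH) sensor has little energy to spare for reporting its battery state. Its harvests may also follow no useful statistical model. A designer therefore wants to know how much throughput is lost when the scheduler has neither battery reports nor harvest statistics.

One approach assumes Markovian harvests and treats the problem as a restless bandit. Myopic policies are then optimal in certain special cases [3], [4]. Gul and Uysal-Biyikoglu [1] sought a policy for all harvest processes. Their policy UROP visits the nodes in a random cyclic order and keeps each node until it fails to transmit. They argued that, with infinite batteries, its efficiency tends to 100% whenever a fully efficient schedule exists with some spare capacity; see also [2]. That argument treats the departure times of the nodes as ergodic. We show that the conclusion does not extend to arbitrary harvests, for UROP or for any other policy. The obstacle is that a node can use only one channel at a time, so a node with much energy cannot make up for being discovered late.

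The closest worst-case result known to us is due to Skowron and Rzadca [5]. They proved that greedy non-clairvoyant scheduling of jobs on identical machines attains $3/4$ of the optimal utilization, and that this bound is tight. Multi-queue switches with finite, visible buffers have the asymptotic ratio $1-1/e$ [6], [7], but their loss comes from overflow. Random priorities go back to the Ranking algorithm [8], which also attains $1-1/e$ for matroid rank valuations [9]. We borrow the idea of random ranks. Fixed random priorities are not enough here: if $\sqrt2k$ nodes hold $N/\sqrt2$ units each, any fixed priority order has efficiency about $2\sqrt2-2<\eta^*$.

We find the exact large-network value $\eta^*$, and thereby show that randomization strictly beats $3/4$. The optimal policy moves a threshold through the random ranks in nested *sweeps*. The sweeps are paced so that each rank can catch up with the ranks before it. This property gives a lower bound on the load at all times, which drives a potential function argument.

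Section II gives the model. Section III proves that $\eta^*$ cannot be exceeded, and Section IV treats deterministic policies and UROP. Section V constructs an optimal policy for a fluid network. Section VI implements it using only transmission outcomes. Section VII states the limiting result, and Section VIII concludes.

## II. System Model and Problem Formulation

We use the infinite-battery model of [1]. Let $E_i^{tot}(t)$ be the energy that node $i$ has received by the start of slot $t$, including its initial charge. These nondecreasing sequences are arbitrary, but are fixed before the policy makes its random choices. Random harvests are covered by conditioning on their realization.

In each slot the FC schedules at most $k$ distinct nodes. A scheduled node that holds at least one unit of energy spends one unit and sends one packet. Otherwise its attempt fails. A *blind* policy knows $m$, $k$, $N$ and the outcomes of its previous attempts.

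Let $V^\pi$ be the number of packets received under policy $\pi$. Let $V^{opt}$ be the maximum over all schedules, with the harvests known in advance. The *efficiency* of $\pi$ is $\mathrm E[V^\pi]/V^{opt}$, and the *density* of the harvests is $D=V^{opt}/(kN)$. The harvests are *admissible* if some schedule leaves less than one unit in every battery.

**Remark 1 (Wrap-around rule [10]):** Suppose each node is allotted at most $L$ of $L$ consecutive slots, and the allotments total at most $kL$. Filling the channels one after another realizes the allotments without placing a node on two channels at once.

**Remark 2:** Let $d_i(t)$ be the number of packets node $i$ would send in slots $1,\dots,t$ if it were always scheduled. Then $d_i(t)=\min\{d_i(t-1)+1,\lfloor E_i^{tot}(t)\rfloor\}$. Under any policy, an attempt in slot $t$ succeeds exactly when the node has so far sent fewer than $d_i(t)$ packets. A failure therefore reveals $d_i(t)$. Also, for every $t$,

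$$V^{opt}\le\sum_i d_i(t)+k(N-t).\tag{1}$$

For $0<n<1$ put

$$g_0(n)=\frac{n}{\ln(1/(1-n))},\qquad f(n)=g_0(n)-1+n .$$

The optimal loss fraction can then be written as

$$c:=1-\eta^*=\max_{0<n<1}\frac{(1-n)f(n)}{1-n+f(n)} .\tag{2}$$

Taking $n=0.57$ shows that $c>0.1562$. This is the only numerical fact about $c$ that the proofs use. All constants in $O(\cdot)$ are absolute.

## III. The Limit on Efficiency

**Theorem 1 (Converse):** *Let $k\le m\le N$. For every blind policy there are admissible harvests with*

$$D\ge1-\frac km-\frac1k\qquad\text{and}\qquad \mathrm E[V^\pi]\le\big(\eta^*+O(k^{-1/2})\big)kN .$$

*This holds even if the policy is told in every slot which nodes can transmit.*

***Proof of Theorem 1:*** Let $n$ attain the minimum that defines $\eta^*$. Put $j=\lfloor nk\rfloor$ and $s=\lfloor(k-j)N/m\rfloor$. A uniformly random set of $j$ *rich* nodes starts with $N$ units each, and every other node starts with $s$ units. Nothing is harvested later. By Remark 1 these harvests are admissible, and $V^{opt}=jN+(m-j)s$ gives the bound on $D$. By averaging, it suffices to bound the expected throughput of a deterministic policy.

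Call a node *opened* once it has sent $s$ packets. Before that moment nothing reveals whether it is rich. List the nodes in order of opening, breaking ties by index and putting unopened nodes last. The rich labels along this list are a sample without replacement.

Let $H_l$ count the rich nodes among the first $l$, and let $\Xi=\max_{0\le l\le m}(H_l-jl/m)$. The sequence $(H_l-jl/m)/(m-l)$ is a martingale, and $\operatorname{Var}H_l\le j$. Doob's inequality, applied to each half of the list from its own end, gives $\mathrm E\,\Xi=O(\sqrt k)$.

Call the first $s$ packets of each node *initial*. Consider a slot before which a fraction $x$ of the $ms$ initial packets has been sent. Suppose $y$ initial packets and $w$ other packets are sent in this slot. At most $mx$ nodes are opened, so $w\le nkx+\Xi$. Also $y+w\le k$. Hence

$$y+w\le nk+\Xi+\frac{(1-n)y}{1-nx}.$$

The first constraint gives this when $y\le k(1-nx)$, and the second gives it otherwise. Summing over the slots yields

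$$V^\pi\le nkN+\Xi N+(1-n)\,ms\int_0^1\frac{dx}{1-nx}.$$

Since $ms\le((1-n)k+1)N$, taking expectations completes the proof. ∎

## IV. Efficiency of Deterministic Policies and of UROP

**Theorem 2:** *Let $k$ and $N$ be even.*

*(i) Every deterministic blind policy has efficiency at most $\frac34\big/\big(1-\frac k{2m}\big)$ on some admissible harvests.*

*(ii) Let $m\ge3k/2$ and $3/4<D_0<1$. For all large $N$ there are admissible harvests of density $D_0+O(1/N)$ on which UROP receives at most $3kN/4$ packets, whichever order it draws.*

***Proof of Theorem 2:*** (i) Run the policy for $N/2$ slots with every attempt succeeding. Let node $i$ send $x_i$ packets, and put $x=\sum_ix_i\le kN/2$. Now give $N$ units to the $k/2$ nodes with the smallest $x_i$, and exactly $x_i$ units to each other node. The first $N/2$ slots are unchanged, so $V^\pi\le x+kN/4$. By Remark 1 the harvests are admissible, and $V^{opt}\ge(1-\frac k{2m})x+kN/2$. The bound follows.

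(ii) Give $k$ nodes $N/2$ units each at the start. Give $k/2$ other nodes $\lfloor(2D_0-1)N\rfloor$ units each in slot $m+1$. For large $N$, all of this energy can be used by assigning $k/2$ channels to each of the two sets.

Every failure advances UROP in its cyclic order. By slot $m$ its channels are therefore held by the first $k$ nodes, and it keeps these nodes at least through slot $N/2$. The other nodes send at most $N/2$ packets each, so the total is at most $kN/2+kN/4$. ∎

## V. An Optimal Policy for a Fluid Network

### A. The Fluid Network

Time runs over $[0,J]$ and is divided into *frames* $[j,j+1)$. There are finitely many *types*, carrying a measure $\mu$ of total mass at most $p$. At each integer time $j<J$, each type receives an amount of energy in $[0,1]$.

For each type and each *rank* $y\in[0,1]$ there is a queue, initially empty, that receives the energy of that type. The *mass* of a set of queues is its measure under $\mu\times$Lebesgue.

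A policy chooses a threshold $\theta(t)\in[0,1]$, positive for almost all $t$. Every nonempty queue with $y<\theta(t)$ drains at unit rate. The policy may use all arrivals up to the start of the current frame. Within a type, queue length is nondecreasing in rank.

The *load* $\ell(t)$ is the mass of the queues being drained, and $W(s,t)=\int_s^t\ell$ is the work done. Let $W_0(t)$ be the service received up to time $t$ by the queues of rank $0$, integrated over $\mu$. In analogy with (1), define

$$W^*=\min_{0\le\tau\le J}\{W_0(\tau)+J-\tau\}.$$

We want the work in each frame to be at most about $1$, and the total work to be at least about $\eta^*W^*$.

### B. The Sweep Policy

Fix $a=3/5$ and $0<\varepsilon<1/4$. The policy keeps a set of *sweeps*. A sweep $e$ has a position in $[0,1)$ and a weight $u_e$. All sweeps at one position form a *group*.

Only the group with the smallest position moves. If its position is $z$ and its total weight is $u$, then

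$$\theta=z,\qquad u\,dz=z\,dt .$$

It merges with any group that it reaches, and it is removed on reaching $1$. When there is no sweep, $\theta=1$. There are two modes.

* In *hold mode* the weights are constant.
* In *growth mode* the weight of each moving sweep varies in proportion to $z/(1-az)$.

A new sweep with parameter $\lambda>0$ starts at $z=0$ in growth mode, with weight $\lambda z/(1-az)$. Its initial speed is thus $(1-az)/\lambda$.

In frame $[j,j+1)$ the policy operates as follows.

1. Use hold mode until the frame ends or $\ell(t)\ge1+\varepsilon$. In the latter case, begin a *growth phase* at time $t$.
2. Compute what growth mode would do without a new sweep. If $W(t,t')=t'-t$ for some $t'\in(t,j+1]$, use growth mode until the first such $t'$ and return to step 1.
3. Otherwise create a new sweep and use growth mode until the frame ends. Choose the smallest $\lambda$ for which $W(t,j+1)=j+1-t$.

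These steps are well defined. The load is right-continuous, so a first $t'$ exists in step 2. In step 3 the work is continuous in $\lambda$. It exceeds $j+1-t$ as $\lambda\to0$, and it tends to zero as $\lambda\to\infty$. During a phase of step 2 the threshold does not decrease, yet the load falls to at most $1$ at some time. Queues of mass at least $\varepsilon$ therefore become empty, so each frame has finitely many phases.

Define the *idle rate* $\iota$ to be $0$ in growth mode and $1-\ell$ in hold mode. Then $\iota\ge-\varepsilon$, and

$$W(s,t)=\int_s^t(1-\iota)\quad\text{whenever neither $s$ nor $t$ is interior to a growth phase.}\tag{3}$$

In particular, the work in each frame is at most $1+\varepsilon$.

A time is *free* if the policy is in hold mode and has no sweep. At a free time the load equals the mass of all nonempty queues. A *period* starts when a sweep is created and no other is present. It is *complete* when all its sweeps have been removed. For a period $P$, let $T_P$ be its length and let $I_P=\int_P\iota$.

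### C. Efficiency of the Sweep Policy

We prove five lemmas and then combine them in Theorem 3.

Fix a time $\tau$ by which every period begun earlier is complete. For $t<\tau$, consider the $\mu$-measure of the types whose queue of rank $y$ is nonempty throughout $[t,\tau]$. Let $b_t(y)$ be its right-continuous version in $y$. It is nondecreasing in both $t$ and $y$.

For a sweep $e$, let $u_e(y)$ be its weight at position $y$, and let $t_e(y)$ be the time at which it reaches $y$. Put

$$B_e(z)=\int_0^zb_{t_e(y)}(y)\,dy,\qquad H_e(z)=\frac{(1-z)u_e(z)}z,\qquad Q_P=\sum_{e\in P}\int_0^1B_e\,(-dH_e).$$

**Lemma 1 (Backlog):** *We have $W_0(\tau)-W(0,\tau)\le\sum_PQ_P$, where the sum is over the periods before $\tau$. If $\int_0^1b_t\le n$ for all $t\in P$, then $B_e(z)\le nz$ for every sweep $e$ of $P$.*

***Proof of Lemma 1:*** Compare two queues of one type with ranks $y'<y$. Their difference is zero whenever the queue of rank $y$ is empty. It grows only while $y'<\theta\le y$, and then at rate at most $1$. Sum this bound over a fine partition of $[0,y]$, integrate over ranks and types, and let the mesh tend to zero. This gives

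$$W_0(\tau)-W(0,\tau)\le\int_0^\tau(1-\theta(t))\,b_t(\theta(t))\,dt .$$

The integrand vanishes outside the periods. Inside them $dt=\sum_eu_e\,dz/z$, summed over the moving sweeps. Sweep $e$ therefore contributes $\int H_e\,dB_e$. This equals $\int B_e(-dH_e)$, because $B_e(0)=H_e(1)=0$ and $H_e$ is bounded.

Finally, $b_{t_e(y)}(y)$ is nondecreasing in $y$, so $B_e$ is convex. The hypothesis gives $B_e(1)\le n$, and hence $B_e(z)\le nz$. ∎

Now fix a period $P$. Put $\beta_e=\rho B_e$, where the constant $\rho\in[0,1]$ is chosen so that $\beta_e(z)\le az$. The choice $\beta_e=0$ is allowed for every period, complete or not, and does not refer to $\tau$.

Give each sweep a variable $X_e$ that starts at zero and obeys

$$dX_e=(1-\iota)\,\frac{u_e\,dz}z+\beta_e\,du_e .$$

For a group, let $u$ and $X$ be the sums of the $u_e$ and the $X_e$. Put $\beta=\sum_e\beta_eu_e/u$ and $r=1-X/u$. Regard $Q_P$ as accumulating while the sweeps move. The moving group then satisfies $u\,dz=z\,dt$ and

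$$\begin{array}{llll}\text{growth:}& dt=(1-az)\,du,& u\,dr=(az-\beta-r)\,du,&\rho\,dQ_P=(1-a)\beta\,du;\\[2pt]\text{hold:}&du=0,& u\,dr=-\ell\,dt,&\rho\,dQ_P=(\beta/z)\,dt.\end{array}\tag{4}$$

**Lemma 2 (Catching up):** *In hold mode the moving group satisfies $\ell\ge1-r$. Every group always satisfies $-\varepsilon\le r\le3z/7$.*

***Proof of Lemma 2:*** Let $t$ be a time in hold mode, and let $t_0$ be the creation time of the oldest sweep in the moving group. Only sweeps of this group have moved since $t_0$. Put $U(y)=\sum_eu_e(y)$, summed over the group. During $(t_0,t)$, a rank $y\le z$ was offered service for time

$$S(y)=\int_y^z\frac{U(y')}{y'}\,dy',$$

and higher ranks were offered none.

Fix a type. Let $y_0$ be the infimum of its ranks that are nonempty at time $t$, capped at $z$. If $y<y'<y_0$, both queues are empty at time $t$. They had the same arrivals, and the queue of rank $y$ was no longer than the other at time $t_0$. It therefore received no more service than the queue of rank $y'$. It follows that every rank $y\le z$ received at most $S(\max\{y,y_0\})$. Integrating over $y$ bounds the work done on this type by $\int_{y_0}^zU$.

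Let $n_t(y)$ be the measure of the types whose rank $y$ is nonempty at time $t$. We have shown that

$$W(t_0,t)\le\int_0^zU(y)\,n_t(y)\,dy .$$

The definition of $b$ gives $\beta_e(y)\le\int_0^yn_t$. Consequently

$$\sum_e\int_0^z\beta_e\,du_e\le\int_0^z(u-U(y))\,n_t(y)\,dy .$$

By (3), the two left-hand sides add up to $X$. The right-hand sides add up to $u\ell$. This proves that $\ell\ge1-r$.

The second claim says that $-\varepsilon u\le u-X\le\frac37zu$. These inequalities hold at creation and are preserved by merging. In growth mode,

$$0\le d(u-X)\le az\,du\le\tfrac37z(2-az)\,du=\tfrac37\,d(zu).$$

In hold mode $u-X$ decreases, $zu$ increases, and $X\le u\ell\le(1+\varepsilon)u$. ∎

**Lemma 3 (Idleness):** *Every period, complete or not, satisfies $I_P\le(\frac18+O(\varepsilon))T_P$.*

***Proof of Lemma 3:*** Take $\beta=0$, and let $\Phi$ be the sum of $u(1-z^2)r^2$ over the groups. It starts at zero and is nonnegative. Creating a sweep does not change it. Merging does not increase it, because $ur^2=(u-X)^2/u$ is subadditive.

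In hold mode, (4) gives

$$\iota+\frac{d\Phi}{dt}=1-\ell-2z^2r^2-2(1-z^2)r\ell .$$

If $r<0$, this is $O(\varepsilon)$ by Lemma 2. If $0\le r\le3/7$, then $\ell\ge1-r$ bounds it by $(2z^2-1)\,r(1-2r)\le\frac18$.

In growth mode,

$$\frac{d\Phi}{du}=2az(1-z^2)r-\big[1-z^2+2z^2(1-az)\big]r^2\le\frac{a^2z^2(1-z^2)^2}{0.8}\le\frac{1-az}8 .$$

Here the bracket is at least $0.8$, and we used $z^2(1-z^2)\le\frac14$ and $1-z^2\le\frac{10}9(1-az)$. Thus $d\Phi\le dt/8$. Integrating over the period proves the lemma. ∎

The next lemma uses the following constants.

| Range of $n$ | $\nu$ | $\gamma$ | $\chi$ |
|---|---|---|---|
| $[0.40,\,0.45]$ | 0.30 | 0.28 | 0.118 |
| $(0.45,\,0.50]$ | 0.42 | 0.35 | 0.118 |
| $(0.50,\,0.60]$ | 0.95 | 0.70 | 0.168 |

**Lemma 4 (Backlog against idleness):** *Let $0.4\le n\le0.6$. If $P$ is complete and $\beta_e(z)\le nz$ for all its sweeps, then*

$$\rho\,Q_P+\nu I_P\le(f(n)+O(\varepsilon))\,T_P .$$

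***Proof of Lemma 4:*** Write $g_0=g_0(n)$ and $f=f(n)$, and put

$$g(z)=\frac{g_0}{1-nz},\qquad K(z)=1-\frac1z\int_0^zg,\qquad\psi=-K' .$$

Then $K(1)=0$, $K\ge0$, $\psi\ge0$ and $z\psi=K-1+g$. We verify at the end that, for $0\le z\le1$,

$$\nu+1-g(z)\le2\gamma(1-3z/7),\tag{5}$$

$$2\gamma(a-n)\le\chi\le(1-az)\psi(z),\tag{6}$$

$$1-a-K(z)\ge0.327z,\qquad(2\gamma a-\chi)^2/(4\gamma)\le0.327n .\tag{7}$$

*Step 1: The potential.* Let $\Phi$ be the sum of $u\varphi(z,r)$ over the groups, where

$$\varphi(z,r)=n(1-z)+K(z)(nz-1+r)+\gamma r^2 .$$

As in Lemma 3, creation does not change $\Phi$ and merging does not increase it. It starts at zero, and it equals $\gamma ur^2\ge0$ when the last group reaches $1$. It therefore suffices to show that

$$dF:=\rho\,dQ_P+\nu\iota\,dt+d\Phi-f\,dt\le O(\varepsilon)\,dt .$$

Differentiation gives $z\varphi_z=K+f-n-z\psi r$ and $\varphi_r=K+2\gamma r$. Put $\delta=nz-\beta\in[0,nz]$.

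*Step 2: Hold mode.* By (4),

$$\frac{dF}{dt}=-\frac\delta z+(\nu+K)(1-\ell)-z\psi r-2\gamma r\ell .$$

If $r<0$, Lemma 2 bounds this by $O(\varepsilon)$. If $r\ge0$, then $\ell\ge1-r$ bounds it by

$$r\,[\nu+1-g-2\gamma(1-r)] .$$

This is nonpositive by (5), since $r\le3z/7$.

*Step 3: Growth mode.* By (4),

$$\frac{dF}{du}=-(1-a-K)\,\delta+\gamma r\,\big[2(a-n)z+2\delta-r\big]-z(1-az)\psi r .$$

If $r<0$, this is at most $O(\varepsilon)$, and $du\le2.5\,dt$. Suppose that $r\ge0$. The expression is affine in $\delta$, so it suffices to check the two endpoints. At $\delta=0$ it is nonpositive by (6). At $\delta=nz$, (6) and (7) bound it by

$$-0.327nz^2+(2\gamma a-\chi)zr-\gamma r^2\le0 .$$

*Step 4: Verification of (5)–(7).* We have $g_0=\int_0^1(1-n)^s\,ds$. For $n\le0.6$, convexity of the exponential gives

$$0<-g_0'\le\int_0^1s\,(s+2.5(1-s))\,ds=0.75 .$$

On $[0.4,0.6]$, therefore, $g_0$ decreases while $f$ and $ng_0$ increase. At $n=0.4,\ 0.45,\ 0.5,\ 0.6$, the value of $g_0$ lies within $10^{-4}$ above $0.7830,\ 0.7527,\ 0.7213,\ 0.6548$, respectively.

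In the three rows of the table, the power series of $g$ gives the respective lower bounds

$$0.752+0.313z,\qquad0.721+0.313z,\qquad0.654+0.36z+0.18z^2 .$$

The first two give (5) directly. The third reduces (5) to $0.104-0.24z+0.18z^2\ge0$, which holds because the discriminant is negative.

For (6), note that

$$\psi=ng_0\sum_{j\ge0}\frac{j+1}{j+2}(nz)^j\ge\frac{ng_0}2\cdot\frac{1+nz/3}{1-nz}.$$

Since $n\le a$, the function $(1-az)(1+nz/3)/(1-nz)$ is concave, so its minimum is at an endpoint. Thus

$$(1-az)\psi\ge\frac{ng_0}2\min\Big\{1,\frac{0.4(1+n/3)}{1-n}\Big\}.$$

This bound increases with $n$. It exceeds $0.118$ at $n=0.4$ and $0.168$ at $n=0.5$. The left side of (6) is at most $0.112$, $0.105$ and $0.14$ in the three rows.

For (7), the integral $\int_0^zg$ decreases with $n$, since the probability densities $g$ have a monotone likelihood ratio. Taking $n=0.6$ gives

$$1-a-K\ge0.0548+0.1964z+0.0785z^2\ge0.327z .$$

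Finally, $(2\gamma a-\chi)^2/(4\gamma)$ is below $0.043$, $0.066$ and $0.162$ in the three rows. Each value is less than $0.327n$ throughout its row. ∎

**Lemma 5 (Cost of a period):** *Let $0\le n<1-c$ and $\Pi=c/(1-n)$. If $P$ is complete and $\int_0^1b_t\le n$ for all $t\in P$, then*

$$(1-\Pi)Q_P+\Pi I_P\le(c+O(\varepsilon))\,T_P .$$

***Proof of Lemma 5:*** Lemmas 1 and 4 give $Q_P+\hat\nu I_P\le(\hat f+O(\varepsilon))T_P$, with the following values.

* For $n\le0.4$, use Lemma 4 at $0.4$ with $\rho=1$. Then $\hat f=f(0.4)$ and $\hat\nu=0.3$.
* For $0.4<n\le0.6$, use it at $n$ with $\rho=1$. Then $\hat f=f(n)$ and $\hat\nu=\nu$.
* For $n>0.6$, use it at $0.6$ with $\rho=0.6/n$. Then $\hat f=\kappa n$ and $\hat\nu=0.95n/0.6$, where $\kappa=f(0.6)/0.6<0.425$.

We claim that in every case

$$(1-\Pi)\hat f\le c\qquad\text{and}\qquad\hat f\le c(1+\hat\nu).\tag{8}$$

The first inequality is equivalent to $(1-n)\hat f/(1-n+\hat f)\le c$. For $n\le0.4$ it follows from $(1-c)f(0.4)<0.155$. In the middle range it is (2). For $n>0.6$, the Cauchy–Schwarz inequality bounds this ratio by $\kappa/(1+\sqrt\kappa)^2<0.156$.

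For $n\le0.6$, the second inequality follows from $c>0.1562$ and the bounds $f(0.45)<0.2028$, $f(0.5)<0.2214$ and $f(0.6)<0.2549$. For $n>0.6$ it follows from $n(\kappa-0.95c/0.6)<0.8438\cdot0.178<c$.

If $\Pi\le(1-\Pi)\hat\nu$, the lemma follows from the first inequality of (8) and $I_P\ge-\varepsilon T_P$. Otherwise use Lemma 3, together with $\frac18<c$, on the remaining multiple of $I_P$. The resulting coefficient of $T_P$ is, up to $O(\varepsilon)$,

$$(1-\Pi)\hat f+\big(\Pi-(1-\Pi)\hat\nu\big)c\le c$$

by the second inequality of (8). ∎

**Theorem 3 (Efficiency in the fluid network):** *For all arrivals, the sweep policy does at most $1+\varepsilon$ work in each frame and satisfies*

$$W(0,J)\ge\eta^*W^*-O(\varepsilon)J .$$

***Proof of Theorem 3:*** Let $n(t)$ be the infimum of the load over the free times $t'\ge t$, with $n(t)=\infty$ if there are none. Put $\Pi(t)=c/(1-n(t))$ if $n(t)<1-c$, and $\Pi(t)=1$ otherwise. The function $\Pi$ is nondecreasing with values in $[c,1]$. It is constant on each period and on each growth phase, and it equals $1$ on an incomplete period.

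Choose $\omega$ uniformly in $(c,1)$. Let $\tau$ be the infimum of the times with $\Pi(t)\ge\omega$, or $J$ if there are none. Then $\tau$ is not interior to a period or a growth phase. A period $P$ precedes $\tau$ with probability $(1-\Pi_P)/(1-c)$, where $\Pi_P$ is the value of $\Pi$ on $P$.

Let $t<\tau$. Then $\Pi(t)<\omega$, whereas $\Pi\ge\omega$ after $\tau$. So the infimum defining $n(t)$ can be restricted to free times in $[t,\tau]$. A queue that is nonempty throughout $[t,\tau]$ is counted in the load at each such time. Hence $\int_0^1b_t\le n(t)$, and Lemma 5 applies to every period before $\tau$.

By the definition of $W^*$, Lemma 1 and (3),

$$W^*-W(0,J)\le\sum_{P\text{ before }\tau}Q_P+\int_\tau^J\iota .$$

Let $\bar Q_P$ be the supremum of $Q_P$ over the outcomes in which $P$ precedes $\tau$, or zero if there are none. Averaging over $\omega$ gives

$$(1-c)\big(W^*-W(0,J)\big)\le\sum_P(1-\Pi_P)\bar Q_P+\int_0^J\Pi\iota-c\int_0^J\iota .$$

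Consider the first two terms on the right. Each period contributes at most $(c+O(\varepsilon))T_P$, by Lemma 5 if $\Pi_P<1$ and by Lemma 3 if $\Pi_P=1$. At a free time, $\Pi\iota\le\Pi(1-n(t))\le c$. At all other times $\iota=0$.

The right side is therefore at most $cJ-c\int_0^J\iota+O(\varepsilon)J$, which equals $cW(0,J)+O(\varepsilon)J$. Rearranging proves the theorem. ∎

## VI. An Optimal Blind Policy

The fluid policy knows the distribution of past harvests, and it knows how much of each offer of service will be used. The FC can learn the distribution from a small sample of nodes. It can predict the usage because, at most time scales, each $d_i$ is nearly linear. The latter fact is the standard energy-increment form of Lebesgue differentiation [11].

### A. Construction

Fix $p\ge1$ and $0<\varepsilon<1/4$. Put $M=\lceil p/\varepsilon\rceil$ and $\zeta=\varepsilon/(4pM)$. Choose a multiple $\Gamma\ge2M/\zeta$ of $M$ and an integer $\Lambda\ge\Gamma^2/\zeta$. We may assume that $\Gamma^\Lambda$ divides $N$. For large $N$, discarding the last few slots costs at most $\varepsilon kN$ packets.

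**1. Frames.** Draw $l$ uniformly from $\{0,\dots,\Lambda-1\}$. Divide the horizon into $\Gamma^l$ equal *windows*, and each window into $M$ frames of $L$ slots. There are $J=M\Gamma^l$ frames, numbered from $0$. Put $A_i(j)=d_i(jL)/L$.

**2. Sample.** Draw $k'=\lceil\varepsilon k\rceil$ nodes uniformly with replacement, and schedule them in every slot. This reveals their functions $d_i$. Each draw defines a fluid type of mass $m/(kk')$ whose cumulative arrivals at time $j$ are $A_i(j)$. Run the sweep policy on this fluid network. Its thresholds in frame $j$ can be computed before the real frame $j$ starts.

**3. Offers.** Give each node an independent uniform rank $y_i\in[0,1]$. Let $s_{ij}$ be the time in fluid frame $j$ during which $\theta>y_i$.

**4. Requests.** Let $LY_{ij}$ be the number of packets sent by node $i$ before frame $j$. An unsampled node is *calibrated* in frame $j$ if, earlier in the current window, it has failed in two slots at least $L$ apart. By Remark 2 these failures give two points on the graph of $d_i$. Extending the line through them gives an estimate $\hat A_i(j)$ of $A_i(j)$. The node's request is

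$$R_{ij}=\begin{cases}\min\{s_{ij},(\hat A_i(j)-Y_{ij})^+\}&\text{if it is calibrated,}\\ s_{ij}&\text{otherwise.}\end{cases}$$

**5. Allotment.** Allot $\lfloor LR_{ij}\rfloor$ slots to each unsampled node. If the total exceeds $(k-k')L$, reduce allotments arbitrarily until it equals $(k-k')L$. Schedule the frame by Remark 1.

### B. Efficiency in the Finite Horizon Case

Call a window *regular* for node $i$ if, throughout the window, $d_i$ stays within $\zeta L$ of its chord.

**Lemma 6 (Regularity):** *For each node, the expected fraction of irregular windows is at most $\zeta$.*

***Proof of Lemma 6:*** Let $\mathcal E_l\in[0,1]$ be the mean squared slope of $d_i$ over $\Gamma^l$ equal intervals. Then $\mathcal E_{l+1}-\mathcal E_l$ is the average, over windows, of the variance of the slopes on their $\Gamma$ subintervals. Its mean over $l$ is at most $1/\Lambda$. By Markov's inequality, this variance exceeds $\Gamma^{-2}$ on an expected fraction at most $\Gamma^2/\Lambda\le\zeta$ of the windows.

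On any other window, $d_i$ is within $ML/\Gamma$ of its chord at the subdivision points, by the Cauchy–Schwarz inequality. It is therefore within $2ML/\Gamma\le\zeta L$ of the chord everywhere. ∎

**Theorem 4 (Achievability):** *For every $p\ge1$ and $\varepsilon>0$ there are $k_0$ and $N_0$ with the following property. Whenever $k\ge k_0$, $k\le m\le pk$ and $N\ge N_0$, some randomized blind policy satisfies*

$$\mathrm E[V^\pi]\ge\eta^*V^{opt}-\varepsilon kN$$

*for all harvests, admissible or not.*

***Proof of Theorem 4:*** We show that the policy above has error $O(\varepsilon kN)$. Rescaling $\varepsilon$ then gives the statement. Note that $J\ge p/\varepsilon$, and that $J$ is bounded in terms of $p$ and $\varepsilon$. Take $N_0$ large enough that $L\ge p/\varepsilon$.

*Step 1: The virtual throughput.* Define a virtual queue and a virtual service for every node by

$$q_{i0}=0,\qquad x_{ij}=\min\{s_{ij},q_{ij}\},\qquad q_{i,j+1}=q_{ij}-x_{ij}+A_i(j+1)-A_i(j).$$

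This is how the node would behave in the fluid network. Put $Z_j=\frac1k\sum_ix_{ij}$.

Whatever the offers are, changing $A_i$ by at most $\varepsilon/p$ in the supremum norm changes cumulative virtual service by at most $\varepsilon/p$. Partition the possible vectors $A_i$ into cubes of side $\varepsilon/p$. The number of cubes is bounded in terms of $p$ and $\varepsilon$. As $k\to\infty$, their sample frequencies therefore approach their population frequencies in mean, uniformly over the harvests. Given $l$ and the sample, the offers as functions of rank are fixed and the ranks are independent. So $Z_j$ has conditional standard deviation at most $\sqrt{p/k}$. For large $k$ and each $l$, it follows that

$$\mathrm E|Z_j-W(j,j+1)|=O(\varepsilon),\qquad\mathrm E\max_j\Big|\frac1k\sum_iA_i(j)-\int A(j)\,d\mu\Big|=O(\varepsilon).\tag{9}$$

A fluid queue of rank $0$ has served at least $A(j)$ by time $j+1$. Hence (1) and (9) give $\mathrm E\,W^*\ge V^{opt}/(kL)-2-O(\varepsilon)$. Theorem 3 and (9) now yield

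$$\mathrm E\Big[L\sum_{i,j}x_{ij}\Big]\ge\eta^*V^{opt}-O(\varepsilon kN).\tag{10}$$

A sampled node sends $d_i(N)\ge L\sum_jx_{ij}$ packets. It remains to compare real and virtual service for the unsampled nodes.

*Step 2: Prediction errors.* Let $Lv_{ij}$ be the number of slots allotted to node $i$ in frame $j$, and let $Lw_{ij}$ be the number of packets it sends. Define

$$\tilde q_{ij}=\begin{cases}A_i(j)-Y_{ij}&\text{if the node is calibrated or }j=J,\\ A_i(j+1)-Y_{ij}&\text{otherwise.}\end{cases}$$

Let $e_{ij}\ge1/L$ be the smallest number for which

$$R_{ij}\ge\min\{s_{ij},\tilde q_{ij}\}-e_{ij},\qquad v_{ij}-e_{ij}\le w_{ij}\le\min\{s_{ij},\tilde q_{ij}\}+e_{ij},$$

$$\big|\tilde q_{i,j+1}-\tilde q_{ij}+w_{ij}-A_i(j+1)+A_i(j)\big|\le e_{ij}.$$

Always $e_{ij}=O(1)$. Consider a regular window.

* If the node is uncalibrated and does not fail in frame $j$, the first line holds without error. It can fail while uncalibrated in at most three frames of the window.
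* If it is calibrated, then $|\hat A_i(j)-A_i(j)|\le(2M+2)\zeta\le\varepsilon/p$. Since $w_{ij}\ge\min\{v_{ij},\tilde q_{ij}\}$, the first line holds with error $\varepsilon/p$.
* Consecutive increments of $A_i$ differ by at most $4\zeta$. The second line thus holds with error $4\zeta$, except when the node becomes calibrated and at the end of the window.

Together with Lemma 6, these facts give

$$\mathrm E\Big[L\sum_je_{ij}\Big]=O(\varepsilon N/p).\tag{11}$$

*Step 3: Tracking.* Put $\Delta_{ij}=\tilde q_{ij}-q_{ij}$, and let $\Delta'_{ij}=\Delta_{ij}+x_{ij}-w_{ij}$ be this difference after service. The map $q\mapsto(q-s)^+$ is nondecreasing and 1-Lipschitz. The upper bound on $w_{ij}$ therefore gives

$$(\Delta'_{ij})^-\le\Delta_{ij}^-+e_{ij}.$$

If no allotment is reduced in frame $j$, then $w_{ij}\ge\min\{s_{ij},\tilde q_{ij}\}-3e_{ij}$. In the same way, $(\Delta'_{ij})^+\le\Delta_{ij}^++3e_{ij}$.

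If allotments are reduced, then $\sum_iv_{ij}=k-k'$. Since $W(j,j+1)\le1+\varepsilon$,

$$\sum_i(\Delta'_{ij}-\Delta_{ij})\le O(\varepsilon k)+k|Z_j-W(j,j+1)|+\sum_ie_{ij}.$$

Now use $\Delta^+=\Delta+\Delta^-$ and $|\Delta_{i,j+1}-\Delta'_{ij}|\le e_{ij}$. In both cases,

$$\sum_i\Delta_{i,j+1}^+\le\sum_i\Delta_{ij}^++O(\varepsilon k)+k|Z_j-W(j,j+1)|+4\sum_ie_{ij}.$$

Initially $\sum_i\Delta_{i0}^+\le m\le\varepsilon kJ$. At the end, $\Delta_{iJ}=\sum_jx_{ij}-Y_{iJ}$. Summing over the frames and using (9) and (11), the expected shortfall of real throughput from virtual throughput is $O(\varepsilon kN)$ packets. With (10), this proves the theorem. ∎

## VII. Extension to the Long-Horizon Limit

Fix $0<D_0<1$. Let $\eta(m,k,N)$ be the largest efficiency that a blind policy can guarantee over all harvests of density at least $D_0$. A positive lower bound on the density is needed to turn the additive error of Theorem 4 into a relative one.

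**Corollary 1:** *Let $N\to\infty$, then $k\to\infty$ with $m=pk$, and then let the integer $p\to\infty$. Whether upper or lower limits are taken,*

$$\eta(m,k,N)\longrightarrow\eta^*\approx0.8438 .$$

*The limit is the same if only admissible harvests are allowed. It is also the same if the FC is told in every slot which nodes can transmit.*

***Proof of Corollary 1:*** For each $p$, Theorem 4 gives efficiency at least $\eta^*-\varepsilon/D_0$ for all large $k$ and $N$. For large $p$ and $k$, the harvests of Theorem 1 are admissible and have density at least $D_0$. They limit the efficiency to $(\eta^*+O(k^{-1/2}))/(1-1/p-1/k)$, even with the additional information. ∎

## VIII. Conclusion

In a large network with infinite batteries and arbitrary harvests, scheduling without battery states costs a fraction $c\approx15.6\%$ of the optimal throughput in the worst case. One randomized policy, using only transmission outcomes, asymptotically loses no more than this. A hardest instance places all the energy in the batteries at the start. The loss is thus caused by not knowing the stored amounts, and arbitrary future harvests add nothing to it. Free reports of which batteries are empty do not reduce it.

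The result is asymptotic, and the thresholds $k_0$ and $N_0$ in our construction are far beyond practical sizes. We have not determined the optimal efficiency for a fixed $k\ge2$ or a fixed ratio $m/k>1$. It also remains open whether a policy as simple as UROP can attain $\eta^*$.
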